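# The Price of Weak and Strong Corruptions in Lipschitz Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Lipschitz contextual bandit, an agent sees a context from a $d$-dimensional space, pulls an arm from a $k$-dimensional space, and competes with the best Lipschitz policy over $T$ rounds. We determine how the regret depends on the budget $C$ of an adversary who corrupts the rewards. A weak adversary, who does not see the current arm, is usually expected to add about $C$ to the regret, whether or not $C$ is known. Both expectations fail here. A known budget forces regret of order $C^{1/(d+k+3)}T^{(d+k+1)/(d+k+3)}$, and an unknown budget costs polynomially more. In general, an algorithm with uncorrupted regret $R$ must suffer $\tilde\Omega\big(R+C+T(C/RT)^{1/(d+k+2)}\big)$. We give an algorithm that attains this whole curve up to logarithmic factors, for every $R$ polynomially above the smallest feasible value. The same algorithm attains the optimal curve against a strong adversary, who sees the current arm. It is told neither the budget nor the type of adversary.

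## 1 Introduction

Stochastic bandits with adversarial corruptions [16] model feedback that is mostly random but partly manipulated, as with click fraud or fake reviews. A *weak* adversary chooses its perturbation before the agent draws its arm, and a *strong* adversary chooses it afterwards. For finitely many arms and for linear rewards, the two behave very differently. Against a weak adversary one can keep the uncorrupted rate and add a term linear in the budget $C$, without knowing $C$ [6, 19, 20]. Against a strong adversary, knowledge of $C$ is essential [2, 7].

Kang, Hsieh and Lee [10] brought corruptions to Lipschitz bandits. They showed that a strong adversary with a known budget costs $C^{1/(k+1)}T^{k/(k+1)}$ in dimension $k$. They asked whether a weak adversary costs only an additive term free of $T$, and what can be achieved when $C$ is unknown.

We answer both questions for the contextual problem, where the benchmark is the best Lipschitz map from contexts to arms [3]. Write $D=\max\{d,k\}$. Table 1 lists the rates.

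**Table 1.** Optimal regret. The bounds match up to logarithmic factors, except that the exponent $\frac{D+1}{D+2}$ is attained up to an arbitrarily small $\delta>0$. In the last two rows, $R$ is the regret accepted when nothing is corrupted.

| $C$ | Adversary | Regret | Theorems |
|---|---|---|---|
| Known | Weak | $T^{\frac{D+1}{D+2}}+C^{\frac1{d+k+3}}T^{\frac{d+k+1}{d+k+3}}+C$ | 4.1, 4.2 |
| Known | Strong | $T^{\frac{D+1}{D+2}}+C^{\frac1{k+1}}T^{\frac k{k+1}}$ | 4.1, 4.2 |
| Unknown | Weak | $R+T\left(\frac C{RT}\right)^{\frac1{d+k+2}}+C$ | 5.1, 5.2 |
| Unknown | Strong | $R+T\min\{1,C/R\}^{\frac1k}$ | 5.4, 5.5 |

There are three contributions.

1. **Weak corruption is not additive, even with a known budget.** For $d=k=1$ the optimal regret is $T^{2/3}+C^{1/5}T^{3/5}+C$. A budget of $T^{2/3}$ therefore forces regret $T^{11/15}$.
2. **An unknown weak budget has a polynomial price.** In the same example, an algorithm with uncorrupted regret $T^{2/3}$ suffers $T^{3/4}$ under that budget.
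3. **One algorithm attains both trade-off curves.** It runs in polynomial time, allows any unknown context distribution, and needs no continuity of the rewards in the context.

## 2 Related Work

**Stochastic and Adversarial Lipschitz Bandit.** The context-free theory is developed in [12], and adaptive discretization for adversarial rewards in [17]. With contexts and an unrestricted benchmark, the optimal exponent is $\frac{d+k+1}{d+k+2}$ [15, 18].

**Lipschitz Policies.** Cesa-Bianchi et al. [3] obtain the same exponent against Lipschitz policies by running EXP3 in each context cell. They note that no matching lower bound is known for this benchmark. Eldowa and Gaillard [4] improve the rate using two-point feedback. Corollary 5.3 shows that the exponent of [3] is the best one compatible with an additive corruption term. The uncorrupted exponent $\frac{D+1}{D+2}$ arises below as an endpoint of the trade-off; our subject is the dependence on $C$.

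**Robust Bandit to Adversarial Corruptions.** The closest work is [10], whose adversaries we adopt. Wei, Dann and Zimmert [19] remove the need to know a weak budget for a broad family of base algorithms. In linear bandits, weak corruption is amplified by a dimension factor, which is connected to misspecification [14]. Our effect has a different cause, because our upper bounds assume no realizability: it comes from the adversary's reaction to past pulls. Adaptivity is also known to matter in bandit multiclass classification [5]. Zuo [21] studies corrupted Lipschitz contextual search, which has different feedback.

**Techniques.** Our tree estimator follows the sparse sampling of Kearns, Mansour and Ng [11] and the hierarchical sampling of [1]. Repeated small improvements of a policy are as in boosting and conservative policy iteration [9]. Growing epochs that forget earlier mistakes are used in [6]. The weak lower bound uses moment-matching priors, a method from nonparametric estimation and testing [8, 13]. The strong lower bound combines the two attacks in Section 4 of [10].

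## 3 Preliminaries

The context space $\mathcal X$ and the arm space $\mathcal A$ are compact metric spaces of diameter at most 1. Both metrics are written $\rho$. We fix $d\ge0$, $k\ge1$ and $c_0\ge1$ with the following properties.

- For powers of two $s\in[1/T,1]$, there are nested measurable partitions $\mathcal P_s$ of $\mathcal X$ into at most $c_0s^{-d}$ cells of diameter at most $s$, with $\mathcal P_1=\{\mathcal X\}$. This holds whenever the covering numbers are $O(s^{-d})$: attach each center to a nearest center of the next coarser cover.
- For $s'\le s$, a ball of radius $s$ in $\mathcal A$ contains at most $c_0(s/s')^k$ points at pairwise distances greater than $s'$.

The cubes $[0,1]^d$ and $[0,1]^k$ are the main example. The case $d=0$ includes context-free bandits.

The mean reward $\mu:\mathcal X\times\mathcal A\to[0,1]$ is measurable and 1-Lipschitz in the arm. In round $t$, a context $x_t$ is drawn from an unknown distribution $P$, independently of the past. The agent sees $x_t$, draws an arm $a_t$, and observes
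$$y_t=\mu(x_t,a_t)+\eta_t(a_t)+c_t(a_t),\qquad |c_t|\le1 .$$
For each arm $a$, the noise $\eta_t(a)$ is centered and 1-sub-Gaussian given the past and $x_t$.

A **weak adversary** knows the instance, the entire past, $x_t$ and $\eta_t(\cdot)$. It chooses $c_t(\cdot)$ before the agent tosses the coins that select $a_t$, subject to $\sum_t\sup_a|c_t(a)|\le C$. A **strong adversary** also sees $a_t$, and is subject to $\sum_t|c_t(a_t)|\le C$. We take $C\le T$.

For a policy $b$, let $V(b)=\mathbb E_{x\sim P}\,\mu(x,b(x))$. Let $\pi^*$ maximize $V$ over all 1-Lipschitz maps $\mathcal X\to\mathcal A$; it exists by the Arzelà–Ascoli theorem. Define
$$\Delta(b)=V(\pi^*)-V(b),\qquad Regret_T=TV(\pi^*)-\sum_{t=1}^T\mu(x_t,a_t).$$

Our lower bounds hold on a much smaller class. Call an instance **regular** if:

- the spaces are cubes with the sup norm and $d,k\ge1$;
- $P$ is uniform and the noise is standard Gaussian;
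- $\mu$ is jointly 1-Lipschitz, and some 1-Lipschitz policy picks a best arm at every context.

For a given algorithm, $\mathcal R_w(C)$ and $\mathcal R_s(C)$ are the suprema of its expected regret over regular instances and over weak, respectively strong, adversaries with budget $C$. Their common value at $C=0$ is $\mathcal R_0$.

Constants may depend on $d,k,c_0$ and on a fixed $\delta\in(0,\frac1{D+2}]$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\ln T$, whose exponents may depend on the same quantities. We assume throughout that $T$ exceeds a constant of this kind.

## 4 Warm-up: Robust Lipschitz Contextual Bandit with Known Budgets

An informal count explains the exponents. At accuracy $r$ there are $r^{-d}$ context cells and $r^{-k}$ arms. Examining one arm in one cell takes $r^{-2}$ pulls and costs about $1/r$ in regret. A regret allowance $R$ thus pays for $Rr$ examinations, which is a fraction $\kappa=Rr^{d+k+1}$ of all pairs. Until the agent has located the optimal policy, it examines the optimal arm in only a fraction $\kappa$ of the cells.

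A strong adversary hides that arm by corrupting its pulls, at total cost $Rr^k$. A weak adversary cannot predict single pulls. But an examination takes many rounds, so the adversary can notice it early and corrupt every later visit to that cell. This costs
$$\kappa rT=RTr^{d+k+2},$$
which is far below the regret $rT$ that it causes when $\kappa\ll1$. Setting $R=rT$ and equating each cost with $C$ suggests the following rates.

**Theorem 4.1.** *If $C$ is known, expected regret*
$$\tilde O\Big(T^{\frac{D+1}{D+2}+\delta}+C^{\frac1{d+k+3}}T^{\frac{d+k+1}{d+k+3}}+C\Big)$$
*is achievable against weak adversaries, and $\tilde O\big(T^{\frac{D+1}{D+2}+\delta}+C^{\frac1{k+1}}T^{\frac k{k+1}}\big)$ is achievable against strong adversaries.*

**Theorem 4.2.** *Every algorithm, even one that is given $C$, satisfies*
$$\mathcal R_w(C)=\tilde\Omega\Big(T^{\frac{D+1}{D+2}}+C^{\frac1{d+k+3}}T^{\frac{d+k+1}{d+k+3}}+C\Big),\qquad \mathcal R_s(C)=\Omega\Big(T^{\frac{D+1}{D+2}}+C^{\frac1{k+1}}T^{\frac k{k+1}}\Big).$$

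The middle term of the weak rate is the largest when $T^{\frac{|d-k|+1}{D+2}}<C<T^{\frac{d+k+1}{d+k+2}}$. Both theorems follow from the results of the next section, as shown in Appendix A.3.

## 5 Robust Lipschitz Contextual Bandit with Unknown Budgets

### 5.1 Algorithm for Weak Adversaries

Our algorithm, Robust Tree Certification (RTC), takes a regret allowance $R\in[T^{\frac{D+1}{D+2}+\delta},T]$. Set
$$L=\lceil1/\delta\rceil\ge3,\qquad \iota=\ln^2T,\qquad \Lambda=\lceil\iota^{2L}\rceil,\qquad \gamma_j=16^{j-L},$$
and let $B$ be the smallest power of two that is at least $T^{1/L}$.

Time is divided into epochs, and an epoch into phases of a common length $\tau$. Within an epoch the agent improves a *working policy* $b$. When it is not exploring, it follows the policy $b_{\rm old}$ produced by the previous epoch. The agent appends to each context an independent uniform number, on which its policies may depend. There are four components.

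**Bins.** At accuracy $r$, put $\omega=r^d$. For one phase, follow $b_{\rm old}$ and count the visits $N_X$ to each $X\in\mathcal P_r$. Use the appended number to split $X$ into $1+\lfloor N_X/(\tau\omega)\rfloor$ equally likely *bins*. There are at most $c_1/\omega$ bins, where $c_1=c_0+1$.

**Stop-loss Comparisons.** The routine $\mathrm{Compare}(\lambda,\omega,Q)$ lasts one phase. Each bin has a list of at most $Q$ *challengers*, which are arms or policies. Each challenger has a score $S$, initially 0. Put
$$\varphi=\frac R{\lambda\tau},\qquad\theta=\frac{R\omega}Q .$$
In each round, follow $b_{\rm old}$ with probability $1-\varphi$. Otherwise draw a uniform slot in $\{1,\dots,Q\}$ and a uniform sign $\sigma\in\{\pm1\}$, and look up that slot in the list of the current bin.

- If the slot is empty or its challenger is frozen, follow $b$.
- Otherwise play the challenger if $\sigma=1$, and follow $b$ if $\sigma=-1$. Add $\sigma y_t$ to the challenger's score, and freeze the challenger if $S\le-\theta$.

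At the end, report $\hat g=2S/\theta$, or $\hat g=-\infty$ for a frozen challenger. For a challenger $a$ in bin $X$, this estimates
$$g=\frac{H(X,a)}{\lambda\omega},\qquad H(X,a)=\mathbb E\big[\mathbf 1\{x\in X\}\big(\mu(x,a(x))-\mu(x,b(x))\big)\big].$$

**Sampled Tree.** Fix a power of two $\lambda\in[r,1]$, and let $s_j=\min\{1,\lambda B^j\}$ for $0\le j\le L$. The *cells* of level 0 are the bins. The cells of level $j\ge1$ are the members of $\mathcal P_{s_j}$. The children of a cell are the cells of the next lower level that it contains.

Let $\mathcal N_j$ be a maximal set of arms at pairwise distances greater than $s_j$. A *window* of level $j$ is a sequence $(v_L,\dots,v_j)$ with $v_i\in\mathcal N_i$ and $\rho(v_{i-1},v_i)\le3s_i$. Its children are its extensions by one term.

A *node* is a pair $(X,w)$ of a cell and a window of the same level. Level $L$ has a single node, the root. A *leaf* is a node of level 0, and stands for playing $v_0$ in the bin $X$.

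Let $m=(m_1,\dots,m_L)$ consist of powers of two in $[1,c_1/\omega]$. It is a guess at how the bins where $\pi^*$ beats $b$ by about $\lambda$ are spread over the tree. Call $(\lambda,m)$ *admissible* if
$$m_1\cdots m_j\ \ge\ \frac{r\,s_j^d}{\Lambda\lambda\omega}\qquad(1\le j\le L).\tag{1}$$
For such a pair define
$$\kappa=\min\Big\{1,\frac{Rr^{d+1}\lambda^k}{\Lambda^2}\Big\},\qquad Q=\lceil\Lambda\kappa\lambda^{-k}\rceil,$$
$$\bar\kappa_j=\max\Big\{\kappa,\ \prod_{i=1}^j\min\{1,\iota^2/m_i\}\Big\},\qquad\kappa_j=\bar\kappa_j/\bar\kappa_{j-1}.$$
Then $\bar\kappa_0=1$ and $\min\{1,\iota^2/m_j\}\le\kappa_j\le1$.

Each node $(X,w)$ of level $j\ge1$ *keeps* each child of $X$ with probability $\kappa_j$, all choices being independent. A leaf is *visible* from itself. It is visible from $(X,w)$ if it is visible from some $(X',w')$, where $X'$ is kept by $(X,w)$ and $w'$ is a child of $w$.

**Certification.** Let $G$ be a set of leaves and let $\gamma>0$. A leaf is *$(G,\gamma)$-certified* if it lies in $G$. A node $(X,w)$ of level $j\ge1$ is $(G,\gamma)$-certified if it keeps at least $\gamma\kappa_jm_j$ children $X'$ with the following property: $(X',w')$ is $(G,\gamma)$-certified for some child $w'$ of $w$. Only visible leaves affect certification.

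> **Algorithm 1: Search$(\lambda,m)$**
>
> 1. Draw the sampled tree. Assign the root window to the root cell.
> 2. For $j=L-1,\dots,0$:
>    - Call a node $(X,w)$ of level $j$ a *contender* if the parent of $X$ was assigned the parent of $w$.
>    - Put each leaf visible from a contender on the list of its bin. Truncate each list to length $Q$.
>    - Run $\mathrm{Compare}(\lambda,\omega,Q)$. Let $\hat G$ be the set of listed leaves with $\hat g\ge1+(j+\frac12)/L$.
>    - To each cell that has a $(\hat G,4\gamma_j)$-certified contender, assign the window of one such contender.
> 3. Return the policy $b'$ that plays the assigned arm in each bin that has one, and follows $b$ elsewhere.

> **Algorithm 2: Robust Tree Certification (RTC)**
>
> Let $b_{\rm old}$ be arbitrary, and let $\tau$ be the smallest power of two that is at least $\Lambda^2R$. Repeat the following epoch until round $T$.
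>
> 1. Reset $b$ to an arbitrary policy.
> 2. For $r=1,\frac12,\frac14,\dots$, as long as $r\ge\Lambda^2R/\tau$, build the bins and perform $\Lambda^3$ sweeps. A *sweep* does the following for each admissible $(\lambda,m)$:
>    - Compute $b'=\mathrm{Search}(\lambda,m)$.
>    - *Validation:* run $\mathrm{Compare}(r/\Lambda^2,1,1)$, with the whole space as the only bin and $b'$ as the only challenger. If $\hat g\ge1/2$, replace $b$ by $b'$.
> 3. Set $b_{\rm old}=b$ and double $\tau$.

The trees have polynomially many nodes, so RTC runs in polynomial time given the partitions and nets.

**Theorem 5.1.** *For every instance, every $C$ and every weak adversary with budget $C$, RTC satisfies*
$$\mathbb E\,Regret_T=\tilde O\Big(R+C+T\Big(\frac C{RT}\Big)^{\frac1{d+k+2}}\Big).$$

*Proof sketch.* If $\Delta(b)$ is a large multiple of $r$, then for some admissible guess the improving leaves contain a subtree with branching numbers $m_j$. Sampling preserves such subtrees and creates no false ones, up to constant factors. A certificate rests on many distinct bins. To forge or destroy it, the adversary must spoil a constant fraction of them, even if it knows the sample. The details are in Appendix A.1.

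For $d=0$ the last term is at most $R+C$, so the bound is additive. With contexts, the last term cannot be removed.

**Theorem 5.2.** *Every algorithm has $\mathcal R_0=\Omega(T^{\frac{D+1}{D+2}})$, and for every $C\in[0,T]$,*
$$\mathcal R_w(C)=\Omega\Big(\mathcal R_0+C+\frac T{\ln^4T}\Big(\frac C{\mathcal R_0T}\Big)^{\frac1{d+k+2}}\Big).$$

The adversary in the proof never looks at the current noise, and it changes the means in each context cell at most once. Taking $C=\mathcal R_0$ gives a simple consequence.

**Corollary 5.3.** *A weak adversary whose budget equals the algorithm's own uncorrupted regret forces regret $\tilde\Omega(T^{\frac{d+k+1}{d+k+2}})$. Hence a guarantee of the form $f(T)+\tilde O(C)$ requires $f(T)=\tilde\Omega(T^{\frac{d+k+1}{d+k+2}})$.*

Theorem 5.1 with $R=T^{\frac{d+k+1}{d+k+2}}$ and small $\delta$ shows that this order of $f$ suffices.

### 5.2 Algorithm for Strong Adversaries

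RTC needs no modification for a strong adversary.

**Theorem 5.4.** *For every instance, every $C$ and every strong adversary with budget $C$, RTC satisfies*
$$\mathbb E\,Regret_T=\tilde O\big(R+T\min\{1,C/R\}^{1/k}\big).$$

**Theorem 5.5.** *For every $C$, every algorithm satisfies $\mathcal R_s(C)=\Omega\big(\mathcal R_0+T\min\{1,C/\mathcal R_0\}^{1/k}\big)$.*

Together, these theorems describe the Pareto frontier. Given any algorithm with $\mathcal R_0\ge T^{\frac{D+1}{D+2}+\delta}$, RTC with $R=\mathcal R_0$ has worst-case regret at most as large, up to logarithmic factors. This holds for all budgets and both adversaries at once. For smaller $\mathcal R_0$ it holds up to a further factor $T^\delta$.

## 6 Conclusion

We determined the cost of weak and strong corruptions in Lipschitz contextual bandits, for known and unknown budgets. An agent that improves on uniform discretization must leave most context–arm pairs unexamined. A weak adversary can see where the agent is looking and spend its budget there. This rules out both an additive corruption term and free adaptation to $C$.

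**Limitations:** Our bounds use the ambient dimensions, so they do not address the zooming-dimension form of the questions in [10]. The upper bounds assume i.i.d. contexts and lose a factor $T^\delta$ at the endpoint of the frontier. The logarithmic factors are large, and we report no experiments.

## A Appendix

### A.1 Analysis of Theorems 5.1 and 5.4

If $2\Lambda^2R>T$, both bounds are trivial, so assume otherwise. The first epoch then has $\tau\le T$. Each epoch has at least two phases, so the same is true of every epoch that is started.

Every accuracy used satisfies $r\ge\Lambda^2R/T$. Since $D\ge1$ and $B\le2T^\delta$,
$$Rr^{D+1}\ \ge\ \Lambda^4\,\frac{R^{D+2}}{T^{D+1}}\ \ge\ \Lambda^4T^{\delta(D+2)}\ \ge\ \Lambda^4B^k.\tag{2}$$
In Search this gives $\kappa\lambda^{-k}\ge1$, and hence
$$Q\le2\Lambda\kappa\lambda^{-k}\le2Rr^{d+1}/\Lambda .\tag{3}$$
It follows that every call of Compare has
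$$\varphi\le1,\qquad\lambda\theta\ge\Lambda/2.\tag{4}$$
For a validation, the second inequality holds because $\lambda\theta=Rr/\Lambda^2$.

We say that a statement holds *with high probability* if, given the history before the relevant call, it fails with probability at most $T^{O(1)}e^{-\iota}$. Besides Chernoff bounds, we use the following consequence of $e^z\le1+2z$ on $[0,1]$. For an adapted sequence $Z_t\in[0,M]$, with probability at least $1-e^{-\iota}$,
$$\sum_tZ_t\le2\sum_t\mathbb E[Z_t\mid\text{past}]+M\iota.\tag{5}$$

#### A.1.1 Useful Lemmas

**Lemma A.1 (Bins).** *With high probability, every bin has probability at most $2\omega$.*

*Proof.* By (2), $\tau\omega\ge Rr^d\ge\Lambda^4$. If $P(X)>2\omega$, then $N_X\ge\tau P(X)/2$ except with probability $e^{-\tau\omega/4}$. So $P(X)\le2\omega\max\{1,N_X/(\tau\omega)\}$ for all $X\in\mathcal P_r$. The number of bins in $X$ is at least this maximum. ∎

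Put $\zeta=1/(4L)$. For a call of Compare, define
$$\Gamma=\frac{4C}{\lambda\omega\tau}\quad\text{(weak adversary)},\qquad\Gamma=\frac{2C}\theta\quad\text{(strong adversary)}.$$

**Lemma A.2 (Accuracy).** *Consider a completed call of Compare whose bins have probability at most $2\omega$. With high probability there are numbers $\mathrm{err}(X)\ge0$, with $\sum_X\mathrm{err}(X)\le\Gamma$, such that every challenger in bin $X$ satisfies:*

1. *if it is not frozen, then $|\hat g-g|\le\zeta+\mathrm{err}(X)$;*
2. *if $g\ge0$ and $\mathrm{err}(X)\le\zeta$, then it is not frozen.*

*Proof.* Let $p=\varphi/Q$, so that $p\tau\omega=\theta/\lambda$. Fix a challenger. Let $Z_t$ be the increment of its score with the corruption term removed. Until the challenger is frozen,
$$\mathbb E[Z_t\mid\text{past}]=pH/2=\theta g/(2\tau).$$

The score is updated with probability at most $2\omega p$. Given an update, $\mathbb Ee^{|Z_t|}\le2e^{3/2}<9$. For $|\beta|\le1$ we have $e^{\beta z}\le1+\beta z+\beta^2e^{|z|}\mathbf 1\{z\ne0\}$. So the centered increment has conditional moment generating function at most $\exp(18\beta^2\omega p)$.

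Apply the maximal inequality with $\beta=\pm\zeta\lambda/144$. All centered partial sums are at most $\zeta\theta/4$ in absolute value, except with probability $2\exp(-\zeta^2\lambda\theta/1152)$. By (4), this probability is at most $2e^{-\iota}$.

Let $K$ be the sum of $|c_t(a_t)|$ over the updates of this score. Define $\mathrm{err}(X)$ as the maximum of $(2K/\theta-\zeta/2)_+$ over the challengers in $X$, or as 0 if there are none. After $t$ rounds of the phase, up to and including the round of freezing,
$$|2S/\theta-tg/\tau|\le\zeta/2+2K/\theta\le\zeta+\mathrm{err}(X).$$
Both numbered claims follow.

It remains to bound $\sum_X\mathrm{err}(X)$. Let $C_X$ be the budget spent in the rounds of this phase whose context lies in $X$. For a strong adversary, $K\le C_X$, so $\mathrm{err}(X)\le2C_X/\theta$.

For a weak adversary, condition also on the current context and on $c_t(\cdot)$. The score is then updated with probability at most $p\mathbf 1\{x_t\in X\}$. By (5), $K\le2pC_X+\iota$. Since $2\iota/\theta\le\zeta/2$ by (4), we get $\mathrm{err}(X)\le4pC_X/\theta=4C_X/(\lambda\omega\tau)$. In both cases, sum over $X$. ∎

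**Lemma A.3 (Cost).** *Given the history before a call of Compare, its expected regret is at most*
$$\tau\Delta(b_{\rm old})_++\varphi\tau\Delta(b)_++2c_1R+\mathbb E[\text{budget spent in the call}].$$
*This also holds if the horizon interrupts the call.*

*Proof.* The decision to explore is independent of the context. So the conditional expected regret of a round is
$$(1-\varphi)\Delta(b_{\rm old})+\varphi\Delta(b)-\sum pH/2,$$
where the sum runs over the unfrozen challengers of all bins. Each term $pH/2$ is the conditional mean of that challenger's increment $Z_t$.

The stop-loss rule gives
$$\sum_tZ_t\ge-\theta-2-\max_t|\eta_t(a_t)|-K.$$
The expected maximum is at most $\sqrt{2\ln(2T)}$, so $\mathbb E\sum_tZ_t\ge-2\theta-\mathbb EK$. There are at most $c_1Q/\omega=c_1R/\theta$ challengers. Their values of $K$ sum to at most the budget spent. ∎

**Lemma A.4 (Lists).** *With high probability, Search truncates no list.*

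*Proof.* We first show that
$$\bar\kappa_j\le\kappa s_{j+1}^{-k}\qquad(0\le j<L).\tag{6}$$
This is clear if $\kappa=1$, so let $\kappa=Rr^{d+1}\lambda^k/\Lambda^2$. For $j=0$, it follows from $s_1\le B\lambda$ and (2).

For $j\ge1$, admissibility gives
$$\prod_{i\le j}\min\{1,\iota^2/m_i\}\le\frac\Lambda{m_1\cdots m_j}\le\Lambda^2\lambda r^{d-1}s_j^{-d}.$$
Since $s_{j+1}\le Bs_j$, it suffices to check that $Rr^2\lambda^{k-1}s_j^{d-k}\ge\Lambda^4B^k$. As $\lambda\le s_j\le1$, the left side is at least $Rr^2\lambda^{D-1}\ge Rr^{D+1}$. So (2) proves (6).

Fix a bin $X_0$ with ancestors $X_1,\dots,X_L$. For a window $w$ of level $j+1$, let $Y(w)$ count the leaves with bin $X_0$ that are visible from $(X_j,w')$ for some child $w'$ of $w$. Every nonempty list of $X_0$ has length $Y(w)$ for some $w$.

A window of level $i$ has at most $c_0(3s_i/s_{i-1})^k$ children. By (6),
$$\mathbb EY(w)\le(3^kc_0)^L(s_{j+1}/\lambda)^k\,\bar\kappa_j\le(3^kc_0)^L\kappa\lambda^{-k}=:\bar Y.$$
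At level 1, $Y(w)$ is deterministic. At level $j+1\ge2$,
$$Y(w)=\sum_{w'}\mathbf 1\{(X_j,w')\text{ keeps }X_{j-1}\}\,Y(w'),$$
and the summands are independent. Apply (5) to these summands truncated at $(2+\iota)^j\bar Y$. By induction and a union bound, with high probability $Y(w)\le(2+\iota)^j\bar Y$ for every $j$ and every window $w$ of level $j$. Finally, $(2+\iota)^L\bar Y\le Q$. ∎

Define *$(G,\gamma)$-rich* nodes by the same recursion as certified nodes, but counting all children, kept or not, and using the threshold $\gamma m_j$. Richness does not depend on the sample.

**Lemma A.5 (Sampling).** *Fix $G$ and $\gamma\ge\gamma_0$ before the sample is drawn. With high probability, every node satisfies*
$$(G,2\gamma)\text{-rich}\ \Longrightarrow\ (G,\gamma)\text{-certified}\ \Longrightarrow\ (G,\gamma/2)\text{-rich}.$$

*Proof.* We use induction on the level. For leaves the three properties coincide.

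For a node $(X,w)$ of level $j\ge1$, let $E^+$ be the set of children $X'$ of $X$ such that $(X',w')$ is $(G,2\gamma)$-rich for some child $w'$ of $w$. Define $E^-$ in the same way with $\gamma/2$. Neither set is random. By the induction hypothesis, it suffices to have the following two properties.

- If $|E^+|\ge2\gamma m_j$, then at least $\gamma\kappa_jm_j$ members of $E^+$ are kept.
- If $|E^-|<\gamma m_j/2$, then fewer than $\gamma\kappa_jm_j$ members of $E^-$ are kept.

Both are certain if $\kappa_j=1$. Otherwise $\kappa_jm_j\ge\iota^2$, and by the Chernoff bounds each fails with probability at most $e^{-\gamma\iota^2/6}\le e^{-\iota}$. Take a union bound over the nodes. ∎

The next lemma is deterministic. It therefore applies to a set $F$ chosen after seeing the sample.

**Lemma A.6 (Robustness).** *Let the node $(X,w)$ of level $j$ be $(G,\gamma)$-certified. Let $F$ be a set of bins, fewer than $\prod_{i=1}^j(\gamma\kappa_im_i/2)$ of which lie in $X$. Suppose that $G'$ contains each leaf of $G$ that is visible from $(X,w)$ and whose bin is not in $F$. Then $(X,w)$ is $(G',\gamma/2)$-certified.*

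*Proof.* For $j=0$ the product is 1, so $X\notin F$ and the claim holds. For $j\ge1$, fewer than $\gamma\kappa_jm_j/2$ children of $X$ contain $\prod_{i<j}(\gamma\kappa_im_i/2)$ or more bins of $F$. Discard these children. At least $\gamma\kappa_jm_j/2$ of the children that witness the certificate remain, and the induction hypothesis applies to each of them. ∎

For a call of Search, let $G_j$ be the set of leaves with $g\ge1+j/L$. These sets are fixed before the sample is drawn.

**Definition A.7.** A run is *clean* if the conclusions of Lemmas A.1, A.2 and A.4 hold in all calls, and the conclusion of Lemma A.5 holds in every call of Search for $(G,\gamma)=(G_{j+1},8\gamma_j)$ and $(G_j,2\gamma_j)$, $0\le j<L$.

By a union bound, a run is clean with probability at least $1-1/T$. Put $c_2=18c_1$.

**Lemma A.8 (A correct guess exists).** *In a clean run, if $\Delta(b)>c_2r$, then the root is $(G_L,1)$-rich for some admissible $(\lambda,m)$.*

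*Proof.* Let $\ell=O(\ln T)$ bound the number of powers of two in $[r,1]$ and in $[1,c_1/\omega]$.

We have $\sum_XH(X,\pi^*)=\Delta(b)$, where the sum runs over bins. The bins with $H(X,\pi^*)<6r\omega$ contribute at most $6c_1r$, so the others contribute at least $12r$. Also $H(X,\pi^*)\le2\omega$. Hence, for some power of two $\lambda\in[r,1]$, the set
$$\mathcal M_0=\{X:\ 6\lambda\omega\le H(X,\pi^*)<12\lambda\omega\}$$
has at least $r/(\ell\lambda\omega)$ members.

Given $\mathcal M_{j-1}$, group the cells of level $j$ by the dyadic range of their number of children in $\mathcal M_{j-1}$. Some range $[m_j,2m_j)$ accounts for at least a fraction $1/\ell$ of $\mathcal M_{j-1}$. Let $\mathcal M_j$ be that group. Then
$$c_0s_j^{-d}\ \ge\ |\mathcal M_j|\ \ge\ \frac{|\mathcal M_0|}{(2\ell)^jm_1\cdots m_j}.$$
This implies (1), because $c_0\ell(2\ell)^L\le\Lambda$.

For every level $j$ and every cell $X$ of that level, choose a context $x_X\in X$ and an arm $v(X)\in\mathcal N_j$ within $s_j$ of $\pi^*(x_X)$. If $X'$ is a child of $X$, then
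$$\rho(v(X'),v(X))\le s_{j-1}+s_j+s_j\le3s_j,$$
since $\pi^*$ is 1-Lipschitz. So the arms chosen for $X$ and its ancestors form a window $w(X)$.

On a bin $X$, the arm $v(X)$ is within $2\lambda$ of $\pi^*(x)$. For $X\in\mathcal M_0$ this gives $H(X,v(X))\ge6\lambda\omega-4\lambda\omega$, so $(X,w(X))\in G_L$. By induction on $j$, the node $(X,w(X))$ is $(G_L,1)$-rich for every $X\in\mathcal M_j$. The case $j=L$ is the claim. ∎

**Lemma A.9 (Improvement).** *In a clean run, consider a call of Search in which the root is $(G_L,1)$-rich and*
$$\Gamma\le\frac{\kappa r}{\Lambda^2\lambda\omega}.\tag{7}$$
*Then its output satisfies $V(b')\ge V(b)+r/\Lambda^2$.*

*Proof.* Put $M=m_1\cdots m_L$ and $\chi=\gamma_0^L$. The number $\chi$ is a positive constant. By (1), $M\ge r/(\Lambda\lambda\omega)$, so (7) gives $\Gamma\le\kappa M/\Lambda$.

Call a cell of level $j$ *successful* if it is assigned a window with which it is $(G_j,\gamma_j)$-rich. Let $n_j$ be the number of such cells. By assumption, $n_L=1$.

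Consider step $j$ of Search. Let $F$ be the set of bins with $\mathrm{err}(X)>\zeta$ in that step, so that $|F|\le\Gamma/\zeta$. We have $2\zeta=1/(2L)$. By Lemma A.2, a listed leaf whose bin is not in $F$ lies in $\hat G$ if it lies in $G_{j+1}$, and lies in $G_j$ if it lies in $\hat G$. Put
$$W_j=\prod_{i=1}^j(2\gamma_j\kappa_im_i)\ \ge\ \chi\kappa\,m_1\cdots m_j.$$

At least $\gamma_{j+1}m_{j+1}n_{j+1}$ cells of level $j$ have a contender that is $(G_{j+1},16\gamma_j)$-rich. Let $X$ be such a cell, and suppose that it contains fewer than $W_j$ bins of $F$.

- By Lemma A.5, that contender is $(G_{j+1},8\gamma_j)$-certified. By Lemma A.6, it is $(\hat G,4\gamma_j)$-certified. So $X$ is assigned some window $\hat w$.
- The node $(X,\hat w)$ is $(\hat G,4\gamma_j)$-certified. By Lemma A.6, it is $(G_j,2\gamma_j)$-certified. By Lemma A.5, it is $(G_j,\gamma_j)$-rich.

Thus $X$ is successful. At most $|F|/W_j$ cells contain $W_j$ or more bins of $F$, so
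$$n_j\ge\gamma_{j+1}m_{j+1}n_{j+1}-\frac\Gamma{\zeta W_j}.$$
For $u_j=n_jm_1\cdots m_j/M$, this gives $u_j\ge\gamma_0u_{j+1}-1/(\zeta\chi\Lambda)$. Since $u_L=1$, we obtain $u_0\ge\chi-L/(\zeta\chi\Lambda)\ge\chi/2$.

Successful bins have $g\ge1$. Any other bin that is assigned an arm has $\hat g\ge1$ in the last step, and hence $g\ge-\mathrm{err}(X)$. Therefore
$$V(b')-V(b)\ \ge\ \lambda\omega\,(\chi M/2-\Gamma)\ \ge\ \lambda\omega M/\Lambda\ \ge\ r/\Lambda^2.\qquad∎$$

#### A.1.2 Proof of Theorems 5.1 and 5.4

In the strong case we may assume $C\le R/\Lambda^5$, since otherwise the claimed bound is trivial. Define
$$\bar r(\tau)=\max\Big\{\frac{\Lambda^5C}\tau,\ \Big(\frac{\Lambda^5C}{R\tau}\Big)^{\frac1{d+k+2}}\Big\}\ \ \text{(weak)},\qquad\bar r(\tau)=\Big(\frac{\Lambda^5C}R\Big)^{\frac1k}\ \ \text{(strong)}.$$
Fix an epoch of a clean run. Call an accuracy $r$ *safe* if $r\ge\bar r(\tau)$.

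**Step 1: a safe accuracy satisfies (7).** In the weak case,
$$\Lambda^5C\le r\tau\min\{1,Rr^{d+k+1}\}\le\Lambda^2\kappa r\tau,$$
so $\Gamma\le4\kappa r/(\Lambda^3\lambda\omega)$. In the strong case, $\Lambda^5C\le Rr^k\le Rr\lambda^{k-1}$. By (3),
$$\Gamma=\frac{2CQ}{R\omega}\le\frac{4\kappa r}{\Lambda^4\lambda\omega}.$$

**Step 2: validation.** A validation has $\Gamma=4\Lambda^2C/(r\tau)$ in the weak case and $\Gamma=2C/R$ in the strong case. So $\Gamma\le\zeta$ at safe accuracies in the weak case, and at all accuracies in the strong case.

When $\Gamma\le\zeta$, Lemma A.2 has two consequences. A candidate that improves $V$ by at least $r/\Lambda^2$ is accepted. Every accepted candidate improves $V$ by at least $r/(4\Lambda^2)$.

At an unsafe accuracy in the weak case, an accepted candidate still has $g\ge-\Gamma$. It therefore lowers $V$ by at most $4C/\tau$.

**Step 3: the working policy.** Suppose that a safe accuracy $r$ begins with $\Delta(b)\le2c_2r$. This inequality holds for $r=1$.

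A sweep that begins with $\Delta(b)>c_2r$ accepts some candidate. Otherwise $b$ would stay fixed throughout the sweep, contradicting Lemmas A.8 and A.9 and Step 2. Since $\Lambda^3\ge4c_2\Lambda^2$, the accuracy ends with $\Delta(b)\le c_2r$. This is the hypothesis for $r/2$.

It follows that the first unsafe accuracy, if there is one, begins with $\Delta(b)\le2c_2\bar r(\tau)$. An epoch has $O(\Lambda^3\ln^{L+2}T)\le\Lambda^4$ phases. By Step 2, all later increases of $\Delta(b)$ total at most $4\Lambda^4C/\tau\le4\bar r(\tau)$ in the weak case, and zero in the strong case. So, throughout accuracy $r$,
$$\Delta(b)\le(2c_2+4)\max\{r,\bar r(\tau)\}.\tag{8}$$

**Step 4: total regret.** The function $\tau\bar r(\tau)$ is nondecreasing in $\tau$. Every call at accuracy $r$ has $\varphi\tau\le\min\{\tau,\Lambda^2R/r\}$. By (8),
$$\varphi\tau\Delta(b)_+=O\big(\Lambda^2R+T\bar r(T)\big).$$
The same bound holds for $\tau\Delta(b_{\rm old})_+$. In the first epoch, this is because $\tau<2\Lambda^2R$. In later epochs, apply (8) to the last accuracy of the preceding epoch, which is below $4\Lambda^2R/\tau$.

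There are $O(\Lambda^4\ln T)$ phases in total. Sum Lemma A.3 over the calls of Compare, and charge $\tau\Delta(b_{\rm old})_+$ to each counting phase. The budget terms sum to at most $C$. Runs that are not clean add $O(1)$ to the expected sum of the $\Delta$ terms. Hence
$$\mathbb E\,Regret_T=\tilde O\big(R+T\bar r(T)\big)+C.$$
Substituting the two definitions of $\bar r$ proves both theorems. ∎

### A.2 Discussion on Lower Bounds

For an integer $n\ge2$, put $\epsilon=1/(4n)$. Divide both cubes into subcubes of side $1/n$, with centers $\bar x_i$ for $i\le n^d$ and $\bar a_j$ for $j\le n^k$. Define
$$\psi_j(a)=(\epsilon-\|a-\bar a_j\|)_+,\qquad\phi_{ij}(x,a)=\big(\epsilon-\max\{\|x-\bar x_i\|,\|a-\bar a_j\|\}\big)_+,$$
$$\mu_\xi=\tfrac12+\sum_{i,j}\xi_{ij}\phi_{ij},\qquad\xi_{ij}\in[-1,1].$$
The supports of the $\phi_{ij}$ are at least $2\epsilon$ apart, so $\mu_\xi$ is jointly 1-Lipschitz. We call $(\xi_{ij})_i$ the *row* $j$.

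Suppose that all positive coefficients lie in one row $j$. Let $Z$ be the union of the closed $\epsilon$-balls around the centers $\bar x_i$ with $\xi_{ij}>0$. The policy
$$\pi^*(x)=\bar a_j+\min\{\epsilon,\mathrm{dist}(x,Z)\}\,(1,0,\dots,0)$$
is 1-Lipschitz. It plays the top of each positive bump and avoids every negative bump. So it is optimal at every context, and the instance is regular. The context-free instances $\frac12+\sum_j\xi_j\psi_j$ with $|\xi_j|\le1$ are regular too.

On a regular instance, the expected regret equals the expectation of $\sum_t[\mu(x_t,\pi^*(x_t))-\mu(x_t,a_t)]$. All terms of this sum are nonnegative, and we work with it below. We write $R=\mathcal R_0$. An adversary may do nothing, so $\mathcal R_w(C)\ge R$ and $\mathcal R_s(C)\ge R$.

#### A.2.1 Useful Lemmas

The first lemma collects standard arguments.

**Lemma A.10.** *Every algorithm has $R=\Omega(T^{\frac{D+1}{D+2}})$ and $\mathcal R_w(C)=\Omega(C)$.*

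*Proof.* First let $n=\lceil T^{1/(k+2)}\rceil$. Under $\mu\equiv\frac12$, some arm subcube $j$ is pulled at most $T/n^k\le T/2$ times in expectation. The KL divergence from this transcript law to the one under $\frac12+\psi_j$ is at most $\epsilon^2T/(2n^k)\le1/32$. By Pinsker's inequality, the subcube is pulled at most $5T/8$ times in expectation under $\frac12+\psi_j$. So $R\ge3\epsilon T/8=\Omega(T^{\frac{k+1}{k+2}})$.

Next let $n=\lceil T^{1/(d+2)}\rceil$. Fill row 1 with independent uniform signs and the other rows with zeros. Flipping $\xi_{i1}$ changes the transcript law by at most $2\epsilon^2T/n^d\le1/8$ in KL divergence, and hence by at most $1/4$ in total variation.

Given $x_t=x$ in subcube $i$, the regrets under the two signs are $\phi_{i1}(x,\bar a_1)-\phi_{i1}(x,a_t)$ and $\phi_{i1}(x,a_t)$. Their conditional expectations thus sum to at least $\frac34\phi_{i1}(x,\bar a_1)$. Also $\int\phi_{i1}(x,\bar a_1)\,dx\ge\epsilon^{d+1}/2$. Summing over $i$ and $t$ gives $R=\Omega(\epsilon T)=\Omega(T^{\frac{d+1}{d+2}})$.

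Finally let $n=2$ and $\mu=\frac12+\psi_j$ with $j$ uniform. A weak adversary can subtract $\psi_j$ during the first $\lfloor C\rfloor$ rounds. In those rounds the arms are independent of $j$, so the average regret per round is at least $\epsilon/2$. For $C<1$, use $\mathcal R_w(C)\ge R$. ∎

**Lemma A.11 (Two priors).** *For every integer $q\ge2$ there are probability measures $\nu_0,\nu_1$ with the following properties.*

1. *$\nu_0$ is supported on $[-1,-\frac1{2q^2}]$.*
2. *$\nu_1$ is supported on $[-1,\frac1{2q^2}]$ and has mass at least $q^{-1/2}$ at $\frac1{2q^2}$.*
3. *If $f(\xi)=\exp(\xi S-\xi^2U/2)$ with $|S|\le1$ and $0\le U\le\frac12$, then*
$$\int f\,d\nu_1\ \ge\ (1-600\cdot2^{-q})\int f\,d\nu_0 .$$

*Proof.* Let $J=\mathrm{Bin}(2q,\frac12)-q$ and $\xi=(1-2J^2)/(2q^2)$. Let $\nu_0$ be the law of $\xi$ given that $J$ is odd, and $\nu_1$ its law given that $J$ is even. Both events have probability $\frac12$, and $2\,\mathbb P(J=0)=2\binom{2q}q4^{-q}\ge q^{-1/2}$. This proves the first two claims.

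A finite difference of order $2q$ annihilates polynomials of smaller degree. So $\mathbb E[(-1)^Jh(J)]=0$ for every polynomial $h$ of degree below $2q$. Hence $\nu_0$ and $\nu_1$ have the same moments up to order $q-1$.

On the complex circle of radius 2 we have $|f|\le e^3$. By Cauchy's estimate, the $m$-th Taylor coefficient of $f$ has modulus at most $e^32^{-m}$. The two integrals therefore differ by at most $4e^32^{-q}$. Since $f\ge e^{-2}$ on $[-1,1]$ and $4e^5<600$, the third claim follows. ∎

#### A.2.2 Lower Bound for Weak Adversaries

*Proof of Theorem 5.2.* Put
$$\Phi=T\Big(\frac C{RT}\Big)^{\frac1{d+k+2}},\qquad q=\lceil2\log_2T\rceil.$$
By Lemma A.10, it remains to show that $\mathcal R_w(C)=\Omega(\Phi/q^4)$. Since $\mathcal R_w(C)\ge R$, we may assume $\Phi\ge q^4R$. Choose
$$n=\lceil qT/\Phi\rceil,\qquad u=\frac1{16q}.$$
We have $\Phi\le T$. Together with Lemma A.10, this gives $q\le n\le2qT/\Phi\le T^{1/(D+2)}$. In particular, $\epsilon^2\le u$ and $T/n^d\ge T^{2/(D+2)}$.

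**The null experiment.** Under $\mathbb P_0$, all coefficients are drawn independently from $\nu_0$, and nothing is corrupted. Put
$$A_j=\sum_t\sum_i\phi_{ij}(x_t,a_t).$$
Every coefficient is at most $-1/(2q^2)$, so the regret is at least $\sum_jA_j/(2q^2)$. Hence some row $j$ has $\mathbb E_0A_j\le2q^2R/n^k$. Fix this row.

Say that context subcube $i$ is *triggered* at the end of the first round $t$ with $\sum_{s\le t}\phi_{ij}(x_s,a_s)^2\ge u$. Define
$$S_i=\sum_t\phi_{ij}(x_t,a_t)\,(y_t-\tfrac12),\qquad U_i=\sum_t\phi_{ij}(x_t,a_t)^2,$$
$$f_i(\xi)=\exp(\xi S_i-\xi^2U_i/2).$$
The sums run up to and including the triggering round, or up to $T$ if there is none. These quantities are functions of the transcript, and $U_i\le2u\le\frac12$.

**The corrupted experiment.** Under $\mathbb P_1$, the coefficients in row $j$ are drawn from $\nu_1$ instead. When subcube $i$ is triggered, the adversary draws $\xi_i'$ from the probability measure proportional to $f_i\,d\nu_0$. This is the posterior that the null experiment would have produced. In every later round whose context lies in subcube $i$, the adversary uses
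$$c_t(a)=(\xi_i'-\xi_{ij})\,\phi_{ij}(x_t,a).$$
This is a weak attack, and each such round costs at most $2\epsilon$. We ignore the budget for now.

**The likelihood ratio.** Take densities of the transcript with respect to the experiment with $\mu\equiv\frac12$. For fixed coefficients, the Gaussian likelihood is a product of one factor per bump. Write the factor of bump $(i,j)$ as $f_i(\xi)f_i^+(\xi)$, where $f_i^+$ collects the rounds after triggering.

After the coefficients are integrated out, this bump contributes
$$\int f_if_i^+\,d\nu_0\quad\text{under }\mathbb P_0,\qquad\quad\int f_i\,d\nu_1\cdot\frac{\int f_if_i^+\,d\nu_0}{\int f_i\,d\nu_0}\quad\text{under }\mathbb P_1.$$
The other rows contribute identical factors in the two experiments. On transcripts, therefore,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i\frac{\int f_i\,d\nu_1}{\int f_i\,d\nu_0}.\tag{9}$$

**A likely event.** Let $E$ be the event that all of the following hold:

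- $A_j\le8q^2R/n^k$;
- each context subcube is visited at most $2T/n^d$ times;
- $|S_i|\le1$ for all $i$.

Under $\mathbb P_0$, the first condition has probability at least $3/4$ by Markov's inequality. The second has probability $1-o(1)$ by the Chernoff bound.

For the third, condition on $\xi$. Then $S_i-\xi_{ij}U_i$ is a stopped martingale with conditionally Gaussian increments and total conditional variance at most $2u$. Its modulus exceeds $1/2$ with probability at most $2e^{-1/(16u)}=2e^{-q}$. A union bound over the $n^d\le T$ subcubes gives $\mathbb P_0(E)\ge2/3$.

On $E$, Lemma A.11 shows that the ratio (9) is at least $1-600\,n^d2^{-q}\ge1/2$. Hence $\mathbb P_1(E)\ge1/3$.

**The budget.** Since $\phi_{ij}^2\le\epsilon\phi_{ij}$, at most $\epsilon A_j/u$ subcubes are triggered. On $E$, the attack thus spends at most
$$16q\epsilon\cdot\frac{8q^2R}{n^k}\cdot\frac{2T}{n^d}\cdot2\epsilon\ =\ \frac{32q^3RT}{n^{d+k+2}}\ \le\ \frac{32C}q\ \le\ C.$$
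Here we used $n^{d+k+2}\ge q^4RT/C$.

Now let the adversary stop for good as soon as its next corruption would exceed the budget. This adversary is legal. Run with the same randomness, it produces the same transcript as the unrestricted one whenever the latter lies in $E$.

**The regret.** We have $n^d/\sqrt q\ge\sqrt q$. By the Chernoff bounds, both of the following hold with $\mathbb P_1$-probability $1-o(1)$:

- at least $n^d/(2\sqrt q)$ coefficients in row $j$ equal $1/(2q^2)$;
- the ball of radius $\epsilon/2$ around each $\bar x_i$ receives at least $T\epsilon^d/2$ contexts.

In that case, using $\epsilon\ge\Phi/(8qT)$,
$$\sum_t\Big(\mu_\xi(x_t,\pi^*(x_t))-\frac12\Big)\ \ge\ \frac{n^d}{2\sqrt q}\cdot\frac{T\epsilon^d}2\cdot\frac\epsilon2\cdot\frac1{2q^2}\ \ge\ \frac{4^{-d}\,\Phi}{128\,q^{7/2}}.$$
On $E$, the agent's corresponding sum satisfies
$$\sum_t\Big(\mu_\xi(x_t,a_t)-\frac12\Big)\ \le\ \frac{A_j}{2q^2}\ \le\ 4R\ \le\ \frac{4\Phi}{q^4}.$$
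So the regret is $\Omega(\Phi/q^{7/2})$ with probability at least $1/4$, and it is always nonnegative. Some fixed $\xi$, which defines a regular instance, has expected regret at least the average. ∎

#### A.2.3 Lower Bound for Strong Adversaries

*Proof of Theorem 5.5.* The case $C=0$ is trivial. By monotonicity in $C$, we may assume $0<C\le R$. Let $n=\lceil(4R/C)^{1/k}\rceil$, so that $n\le8(R/C)^{1/k}$.

Under $\mu_0=\frac12-\sum_j\psi_j$, the regret is $\sum_jA_j$, where now $A_j=\sum_t\psi_j(a_t)$. So for some $j$, the event $A_j\le2R/n^k$ has probability at least $1/2$.

Consider the instance $\mu_0+2\psi_j$. The strong adversary subtracts $2\psi_j(a_t)$ from each reward for as long as its budget allows. Couple this run with the run under $\mu_0$. On the event above, the attack costs at most $4R/n^k\le C$, so the two runs coincide. The regret is then at least $\epsilon T-2R$.

Thus $\mathcal R_s(C)\ge\epsilon T/2-R$. Adding the inequality $\mathcal R_s(C)\ge R$ gives
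$$\mathcal R_s(C)\ge\epsilon T/4\ge T(C/R)^{1/k}/128.\qquad∎$$

### A.3 Analysis of Theorems 4.1 and 4.2

Put $R_w=C^{\frac1{d+k+3}}T^{\frac{d+k+1}{d+k+3}}$ and $R_s=C^{\frac1{k+1}}T^{\frac k{k+1}}$. Both are at most $T$. For $C>0$, they are the fixed points of the nonincreasing functions
$$R\mapsto T\Big(\frac C{RT}\Big)^{\frac1{d+k+2}}\qquad\text{and}\qquad R\mapsto T\min\{1,C/R\}^{\frac1k},$$
respectively. For $C=0$ both functions vanish.

For Theorem 4.1, run RTC with $R=\max\{T^{\frac{D+1}{D+2}+\delta},R_w\}$ against a weak adversary, and with $R=\max\{T^{\frac{D+1}{D+2}+\delta},R_s\}$ against a strong one. The corresponding function is then at most $R$. Theorems 5.1 and 5.4 give the stated bounds.

For Theorem 4.2, an algorithm that is given $C$ is still an algorithm to which Theorems 5.2 and 5.5 apply. Whatever its value of $\mathcal R_0$, the larger of $\mathcal R_0$ and the value of either function at $\mathcal R_0$ is at least that function's fixed point. Together with Lemma A.10, this gives both lower bounds. ∎
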